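\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\mset}[1]{\{\!\!\{ #1 \}\!\!\}}
\newcommand{\rk}{\mathord{\succsim}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}

\title{Consistency, delegation, and the Shapley and Banzhaf values in social ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suzuki, Moretti, and Ruell\'e characterized a Borda rule that ranks individuals by the Banzhaf value, and asked for an axiomatic foundation of the rankings given by other game-theoretic solutions. We give a joint ordinal foundation for the Shapley and Banzhaf rankings. Its key axiom is \emph{delegation invariance}: if every individual is replaced by a committee of the same size and quota, the members are ranked as the individuals were. We work with multisets of coalitions and a variable population, and assume seven standing axioms, including consistency and a continuity condition. These axioms allow an infinite-dimensional family of semivalue rankings. For a fixed number of classes and up to the choice of class scores, invariance under simple majority committees of two different odd sizes (at least three) leaves exactly the Shapley and Banzhaf rankings. Invariance under any single other quota rule leaves only the Shapley ranking, whereas a single majority rule still leaves an infinite-dimensional family. With two more axioms, the two-size case has exactly two solutions: the Borda rule above and its Shapley counterpart. The two characterizations also hold for rankings of players in simple games by self-dual semivalues with positive weights. The proofs rest on a rigidity theorem for measures under two non-commuting polynomials.
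\end{abstract}

\section{Introduction}

A social ranking solution (SRS) turns a ranking of coalitions into a ranking of their members. The problem was formulated as an ordinal analogue of the measurement of power \citep{MO17}, and it now has several axiomatically founded solutions, among them the \textit{ceteris paribus} majority \citep{Haret18}, lexicographic excellence \citep{BLM19}, and the ordinal Banzhaf index \citep{KMO19}. Consistency has become a central tool for comparing such solutions \citep{SH24,SAM26}.

\citet{SMR26} recently used consistency to connect this theory with the classical power indices. They characterized a Borda rule $R^{B1}$ and showed that it orders the individuals by the Banzhaf value of an associated game. They left two directions open: the study of scoring rules, and the axiomatic foundation of rankings by other game-theoretic solutions. The first candidate is the value of \citet{Shapley53}. The obstacle is that this value is normally distinguished from the other semivalues by efficiency, and a ranking contains no payoffs that could add up to anything. The choice matters, since semivalues can rank the players of one game very differently \citep{SS01}. We therefore ask whether anything distinguishes the Shapley and Banzhaf values when only the ranking of the individuals is observed.

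Our answer uses \textit{delegation}. Replace every individual by a committee of $r$ members, and let a committee count as present in a coalition when at least $q$ of its members are present. All individuals are treated alike, so it is natural to require that a member of $x$'s committee be ranked above a member of $y$'s committee exactly when $x$ was ranked above $y$. In a two-tier election with equal constituencies, this says that citizens are ranked as their delegates are. For $q=r$, it says that cutting every task into $r$ indispensable parts does not alter the ranking.

Our main result (Theorem~\ref{thm:main}) treats every set of such quota rules, under seven standing axioms and for a fixed number of classes. Invariance under two different simple majority rules, say two out of three and three out of five, holds for the Shapley and Banzhaf rankings and for no others. Invariance under one rule that is not a simple majority holds only for the Shapley rankings. Invariance under one simple majority rule holds for an infinite-dimensional family. In the first two cases only the class scores remain free, and two more axioms make them the Borda scores (Corollary~\ref{cor:borda}). Theorem~\ref{thm:simple} shows that, among self-dual semivalues with positive weights, the two characterizations persist when invariance is required only on simple games.

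The closest earlier results concern compound games. \citet{Owen78} and \citet{DEH05} axiomatize the Banzhaf index through a product formula for power in two-tier voting. \citet{Haimanko19} does so by requiring that a voter's power not depend on the games played in the other constituencies. These axioms constrain numerical power, let the constituencies differ, and exclude the Shapley value. Ours constrains only the order and only for identical committees. The Shapley value has been obtained without assuming efficiency by \citet{Roth77} and, on simple games, by \citet{EH11}; see \citet{Ertemel26} for weighted Shapley values. Those approaches compare positions or payoffs across different games, which an SRS does not do. \citet{BM26} apply semivalues to games built from comparisons of coalitions. We know of no earlier set of axioms on the ranking of individuals that selects the two classical values together.

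That the two values have the stated invariance follows quickly from the multilinear extension of \citet{Owen72}. The work lies in the converse. Standard arguments represent an SRS by measures on $[0,1]$, and delegation acts on these measures through a polynomial. Each polynomial alone has many eigenmeasures. We prove that two non-commuting ones have very few in common.

Section~\ref{sec:model} gives the model and the axioms. Section~\ref{sec:prelim} translates the axioms into conditions on measures. Section~\ref{sec:main} proves the characterizations and the independence of the axioms. Section~\ref{sec:discussion} discusses the assumptions, and Section~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

\subsection{Basic model}

We use the model of \citet{SMR26}, except that the set of individuals may vary. Write $[n]=\{1,\dots,n\}$. Individuals are named by nonempty finite sequences of positive integers, so that $(x,i)$ is a name whenever $x$ is a name and $i$ is a positive integer. A \textit{population} is a finite set $X$ of at least two individuals, and its subsets are \textit{coalitions}.

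A \textit{coalitional ranking with $l$ classes} on $X$ is a tuple $\rk=(m_l,\dots,m_1)$ of nonempty multisets of coalitions, listed from best to worst. Each $m_k$ is thus a nonzero function from $2^X$ to $\{0,1,2,\dots\}$. Let $\mathcal{R}_l(X)$ be the set of these rankings. They are added class by class, and $N\rk$ is the sum of $N$ copies of $\rk$. The ranking $\rk+(1_S)_k$ has one more copy of $S$ in class $k$.

\begin{definition}
An \textit{$l$-class SRS} assigns to every population $X$ and every $\rk\in\mathcal{R}_l(X)$ a reflexive and complete relation $R_{\rk}$ on $X$. An \textit{SRS} consists of an $l$-class SRS for every $l\geq1$.
\end{definition}

We write $P_{\rk}$ for strict preference and $I_{\rk}$ for indifference. Transitivity is not assumed. Except in Corollary~\ref{cor:borda} and its axioms, the number $l\geq2$ is fixed.

\subsection{Axioms}

Each condition below is required for all populations $X$, all distinct $x,y\in X$, and all $\rk,\rk'\in\mathcal{R}_l(X)$.

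\begin{definition}
An $l$-class SRS $R$ satisfies
\begin{itemize}
\item \textit{neutrality} (NT) if $xR_{\rk}y\Leftrightarrow\sigma(x)R_{\sigma(\rk)}\sigma(y)$ for every bijection $\sigma$ from $X$ to a population, where $\sigma(\rk)$ replaces each $S$ by $\sigma(S)$;
\item \textit{equi-size consistency} (ECON) if $xR_{\rk}y$ and $xR_{\rk'}y$ imply $xR_{\rk+\rk'}y$, with strict preference if either premise is strict;
\item \textit{independence of perfunctory participation} (IPP) if $R_{\rk}$ and $R_{\rk+(1_S)_1}$ agree on $\{x,y\}$ whenever $x\in S$ and $y\notin S$;
\item \textit{monotonicity} (MON) if $xR_{\rk+(1_S)_k}y$ implies $xP_{\rk+(1_S)_{k+1}}y$ whenever $k<l$, $x\in S$, and $y\notin S$;
\item \textit{overwhelming majority} (OM) if $xP_{\rk}y$ implies $xP_{N\rk+\rk'}y$ for some $N\geq1$.
\end{itemize}
\end{definition}

The first four axioms come from \citet{SMR26}. OM is the usual continuity condition in the theory of scoring rules \citep{Smith73,Young75,Myerson95}.

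For $z\notin X$, let $\rk^{+z}$ be the ranking on $X\cup\{z\}$ with classes $m_k^{+z}(S)=m_k(S\setminus\{z\})$. Let $\rk^{c}$ be the ranking on $X$ with classes $m_k^c(S)=m_k(X\setminus S)$.

\begin{definition}
An $l$-class SRS $R$ satisfies
\begin{itemize}
\item \textit{independence of null individuals} (INI) if $xR_{\rk}y\Leftrightarrow xR_{\rk^{+z}}y$ for every $z\notin X$;
\item \textit{complement reversal} (CR) if $xR_{\rk}y\Leftrightarrow yR_{\rk^c}x$.
\end{itemize}
\end{definition}

Under INI, a newcomer who never affects performance does not affect the comparison of the others. Under CR, recording the absentees in place of the participants reverses the social ranking. We call NT, ECON, IPP, MON, OM, INI, and CR the \textit{standing axioms}.

A \textit{quota rule} is a pair of integers $g=(r,q)$ with $r\geq2$ and $1\leq q\leq r$. Its \textit{dual} is $g^*=(r,r-q+1)$. It is a \textit{simple majority rule} if $g=g^*$, that is, if $r$ is odd and $q=(r+1)/2$. For $T\subseteq X\times[r]$, let
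\[
\pi_g(T)=\{x\in X:\ |T\cap(\{x\}\times[r])|\geq q\}.
\]
Let $\rk^g$ be the ranking on $X\times[r]$ with classes $m_k\circ\pi_g$. A coalition of committee members thus performs exactly as the coalition of individuals that it represents.

\begin{definition}
An $l$-class SRS $R$ satisfies \textit{delegation invariance} for $g=(r,q)$ ($g$-DEL) if
\[
xR_{\rk}y\iff(x,i)\,R_{\rk^g}\,(y,j)\qquad\text{for all }i,j\in[r].
\]
For a set $\Q$ of quota rules, $\Q$-DEL means $g$-DEL for every $g\in\Q$.
\end{definition}

\begin{example}
\label{ex:split}
The rule $R^{B1}$ ranks individuals by the score $\sum_k(k-1)\sum_{S\ni x}m_k(S)$. Let $X=\{x,y,z\}$ and
\[
\rk=\bigl(\mset{\{x\},\{y,z\},\{y,z\}},\ \mset{\emptyset}\bigr).
\]
Then $x$ scores $1$ and $y$ scores $2$. Now split everyone into two indispensable halves, so that $g=(2,2)$. The top class of $\rk^g$ contains the nine coalitions representing $\{x\}$ once each, and the three representing $\{y,z\}$ twice each. Hence $(x,1)$ scores $9+2=11$ and $(y,1)$ scores $3+6=9$. The order is reversed, so $R^{B1}$ violates $(2,2)$-DEL.
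\end{example}

\section{Preliminary results on semivalue solutions}
\label{sec:prelim}

\subsection{Consistency and semivalues}

Measures are nonnegative Borel measures. We write $\lambda$ for Lebesgue measure on $[0,1]$ and $\delta_b$ for the unit mass at $b$. A measure is \textit{symmetric} if it is invariant under $p\mapsto1-p$. Put $e_{N,j}(p)=p^j(1-p)^{N-j}$ for $0\leq j\leq N$.

A \textit{game} is a function $v:2^X\to\mathbb{R}$. We do not require $v(\emptyset)=0$, so each class $m_k$ is a game. The multilinear extension of $v$ is
\[
\bar v\bigl((p_z)_{z\in X}\bigr)=\sum_{S\subseteq X}v(S)\prod_{z\in S}p_z\prod_{z\notin S}(1-p_z).
\]
For a finite measure $\mu$ on $[0,1]$, let $\psi^\mu_x(v)=\int\partial_x\bar v(p,\dots,p)\,d\mu(p)$. Probability measures give the \textit{semivalues} of \citet{DNW81}. The Shapley value is $\psi^\lambda$, and the Banzhaf value is $\psi^{\delta_{1/2}}$. For $|X|=n$, define
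\begin{equation}
\label{eq:D}
\begin{split}
D_{xy}v(p)&=(\partial_x\bar v-\partial_y\bar v)(p,\dots,p)\\
&=\sum_{S\subseteq X\setminus\{x,y\}}e_{n-2,|S|}(p)\bigl(v(S\cup\{x\})-v(S\cup\{y\})\bigr).
\end{split}
\end{equation}
Then $\psi^\mu_x(v)-\psi^\mu_y(v)=\int D_{xy}v\,d\mu$.

For a tuple $\bmu=(\mu_2,\dots,\mu_l)$ of finite measures on $[0,1]$, let $R^{\bmu}$ rank the individuals by $\sum_{k\geq2}\psi_x^{\mu_k}(m_k)$. That is,
\begin{equation}
\label{eq:Rmu}
xR^{\bmu}_{\rk}y\iff\sum_{k=2}^{l}\int D_{xy}m_k\,d\mu_k\geq0.
\end{equation}
Set $\mu_1=0$. We call $\bmu$ \textit{admissible} if $\int e_{N,j}\,d\mu_k$ is strictly increasing in $k\in[l]$ for all $N$ and $j$. Taking $e_{2,1}$ shows that $\mu_k((0,1))>0$ for all $k\geq2$ in this case.

\begin{definition}
Given class scores $0=u_1<u_2<\dots<u_l$, the \textit{Shapley solution} is $R^{\bmu}$ with $\mu_k=u_k\lambda$, and the \textit{Banzhaf solution} is $R^{\bmu}$ with $\mu_k=u_k\delta_{1/2}$.
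\end{definition}

These solutions rank by the Shapley and Banzhaf values of the game $\sum_ku_km_k$. With $u_k=k-1$, the Banzhaf solution is $R^{B1}$, as \eqref{eq:D} shows at $p=1/2$ \citep[Proposition~3]{SMR26}. We denote the Shapley solution with these scores by $R^{SB}$. By \eqref{eq:D}, it ranks individuals by
\[
\sum_{k\in[l]}(k-1)\sum_{S:\ x\in S\neq X}m_k(S)\binom{n-2}{|S|-1}^{-1}.
\]

The next proposition adapts the standard derivation of scores from consistency \citep{Smith73,Young75,Myerson95,Pivato13} and combines it with the moment argument of \citet{DNW81}. We use two classical results. By H\"older's theorem, an Archimedean totally ordered abelian group embeds as an ordered group in $\mathbb{R}$, uniquely up to a positive factor \citep[Chapter~IV]{Fuchs63}. In particular, two real linear forms with the same sign at every point of $\mathbb{Z}^d$ are positive multiples of each other. By Hausdorff's moment theorem, every nonnegative array $(w(N,j))_{0\leq j\leq N}$ satisfying
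\begin{equation}
\label{eq:pascal}
w(N,j)=w(N+1,j)+w(N+1,j+1)
\end{equation}
has the form $w(N,j)=\int e_{N,j}\,d\mu$ for a unique finite measure $\mu$ on $[0,1]$ \citep[Section~VII.3]{Feller71}.

\begin{proposition}
\label{prop:rep}
An $l$-class SRS satisfies NT, ECON, IPP, MON, OM, and INI if and only if it equals $R^{\bmu}$ for an admissible $\bmu$. If $\bmu$ is admissible and $\bnu$ is any tuple of finite measures with $R^{\bnu}=R^{\bmu}$, then $\bnu=c\bmu$ for some $c>0$.
\end{proposition}

\begin{proof}
Let $\bmu$ be admissible. The sum in \eqref{eq:Rmu} is linear in $\rk$, does not depend on names or on $m_1$, and is unchanged when $\rk$ is replaced by $\rk^{+z}$. Admissibility makes it increase strictly under the move in MON. Hence $R^{\bmu}$ satisfies the six axioms. Conversely, let $R$ satisfy them.

Step~1. We represent each pairwise comparison by a linear form. Fix $X$ with $|X|=N+2$ and distinct $x,y\in X$. Regard $\mathcal{R}_l(X)$ as a subset of $G=\mathbb{Z}^{[l]\times2^X}$. Let $E$ be the ranking in which every class contains every coalition once. NT gives $xI_Ey$, so by ECON adding $E$ never changes the comparison of $x$ and $y$. For $a\in G$, define $\chi(a)$ to be $1$, $0$, or $-1$ according as $x$ is above, tied with, or below $y$ at $a+tE$, for any integer $t$ so large that all entries are positive. This does not depend on $t$, and it gives the actual comparison when $a\in\mathcal{R}_l(X)$.

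By ECON, $\chi(a),\chi(b)\geq0$ implies $\chi(a+b)\geq0$, strictly if either premise is strict. The same holds with the inequalities reversed. Since $\chi(0)=0$, we get $\chi(-a)=-\chi(a)$. Thus $\chi$ makes $G/\chi^{-1}(0)$ a totally ordered abelian group. Applying OM to $a+tE$ and $b+tE$ shows that this group is Archimedean. By H\"older's theorem, $\chi$ is the sign of a real linear form $L$.

Step~2. We determine the shape of $L$. By NT, a permutation of $X$ that fixes $x$ and $y$ multiplies $L$ by a positive constant, and the transposition of $x$ and $y$ multiplies it by a negative constant. Permutations have finite order, so these constants are $1$ and $-1$. Therefore
\[
L(a)=\sum_{k\in[l]}\ \sum_{S\subseteq X\setminus\{x,y\}}w_k(N,|S|)\bigl(a_k(S\cup\{x\})-a_k(S\cup\{y\})\bigr)
\]
for some weights $w_k(N,j)$. By NT, the same weights serve for all pairs in all populations of size $N+2$. Starting from the tie at $E$, IPP gives $w_1(N,j)=0$ and MON gives $w_{k+1}(N,j)>w_k(N,j)$.

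Step~3. We link the population sizes. Let $L'$ be the form for $X\cup\{z\}$. The forms $L(a)$ and $L'(a^{+z})$ vanish at $E$, and by INI they have the same sign on $\mathcal{R}_l(X)$. Hence they have the same sign on $G$ and are positively proportional. The second has weights $w_k(N+1,j)+w_k(N+1,j+1)$. Rescaling successively for $N=1,2,\dots$, we obtain \eqref{eq:pascal} for all $w_k$ simultaneously. Hausdorff's theorem now gives an admissible $\bmu$ with $R=R^{\bmu}$.

Finally, suppose that $R^{\bnu}=R^{\bmu}$. For each $N$, the two forms in \eqref{eq:Rmu} vanish at $E$ and so have the same sign on $G$. Thus there is $c_N>0$ with $\int e_{N,j}\,d\nu_k=c_N\int e_{N,j}\,d\mu_k$ for all $k$ and $j$. Since $\sum_j\binom Nje_{N,j}=1$, we have $c_N=\nu_l([0,1])/\mu_l([0,1])$ for every $N$. Uniqueness in Hausdorff's theorem completes the proof.
\end{proof}

\subsection{Delegation and committee polynomials}

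For $g=(r,q)$, let $h_g(p)=\sum_{j\geq q}\binom rje_{r,j}(p)$. This is the probability that a committee is present when its members are present independently with probability $p$. We have
\begin{equation}
\label{eq:h}
h_g'(p)=r\binom{r-1}{q-1}p^{q-1}(1-p)^{r-q},\qquad h_{g^*}(p)=1-h_g(1-p).
\end{equation}
So $h_g$ fixes $0$ and $1$ and is an increasing analytic diffeomorphism of $(0,1)$. For $h=h_g$ and a finite measure $\mu$ on $[0,1]$, define the measure $\T_h\mu$ by
\begin{equation}
\label{eq:T}
\int f\,d(\T_h\mu)=\int f(h(p))\,h'(p)\,d\mu(p)
\end{equation}
for all continuous $f$. Note that $\T_h\lambda=\lambda$ by a change of variables, and that $\T_h\delta_b=h'(b)\delta_b$ if $h(b)=b$.

\begin{proposition}
\label{prop:translate}
Let $\bmu$ be admissible. Then $R^{\bmu}$ satisfies CR if and only if every $\mu_k$ is symmetric. It satisfies $g$-DEL if and only if there is $c_g>0$ such that $\T_{h_g}\mu_k=c_g\mu_k$ for all $k$.
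\end{proposition}

\begin{proof}
By \eqref{eq:D}, $D_{xy}m_k^c(p)=-D_{xy}m_k(1-p)$. So CR says that the reflected measures define the same SRS as $\bmu$. By Proposition~\ref{prop:rep}, this means that they equal $c\bmu$, and comparing total masses gives $c=1$.

The multilinear extension of $v\circ\pi_g$ is obtained by substituting into $\bar v$ the probabilities that the committees are present. On the diagonal, each of these equals $h_g(p)$, and by symmetry each of its $r$ partial derivatives equals $h_g'(p)/r$. The chain rule gives
\begin{equation}
\label{eq:chain}
D_{(x,i)(y,j)}(v\circ\pi_g)(p)=\frac{h_g'(p)}{r}\,D_{xy}v(h_g(p)).
\end{equation}
So $g$-DEL says that $(\T_{h_g}\mu_k)_k$ defines the same SRS as $\bmu$. Apply Proposition~\ref{prop:rep} again.
\end{proof}

We need two facts about these polynomials. The first is a special case of the S-shape theorem of \citet{MS56}.

\begin{lemma}
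\label{lem:poly}
Let $g=(r,q)$ and $\tilde g=(\tilde r,\tilde q)$ be quota rules.
\begin{enumerate}
\item If $q=r$, then $h_g(p)<p$ on $(0,1)$. If $q=1$, then $h_g(p)>p$ on $(0,1)$. Otherwise, $h_g$ has exactly one fixed point $b\in(0,1)$, with $h_g(p)<p$ on $(0,b)$, $h_g(p)>p$ on $(b,1)$, and $h_g'(b)>1$.
\item The polynomials $h_g$ and $h_{\tilde g}$ commute under composition if and only if $g=\tilde g$, or $q=\tilde q=1$, or both $q=r$ and $\tilde q=\tilde r$. In particular, commutation is an equivalence relation on quota rules.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h=h_g$ and $\tilde h=h_{\tilde g}$.

1. For $q=r$ and $q=1$, we have $h(p)=p^r$ and $h(p)=1-(1-p)^r$, respectively. Otherwise, $h'$ vanishes at both endpoints, so $h(p)-p$ is negative near $0$ and positive near $1$. Moreover, $h'$ increases strictly and then decreases strictly, so $h'=1$ at no more than two points. By Rolle's theorem, the interior fixed point is unique and lies strictly between two such points, where $h'>1$.

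2. The listed pairs commute by the formulas just given. For the converse, we count complex roots. By \eqref{eq:h}, the critical points of $h$ and $\tilde h$ lie in $\{0,1\}$. Thus $h$ has a root of multiplicity $q$ at $0$ and $r-q$ other roots, all simple, and similarly for $\tilde h$. Let $z\neq0$ be a root of $h\circ\tilde h$. Then $z\neq1$, so $\tilde h'(z)\neq0$, and the multiplicity of $z$ equals that of $\tilde h(z)$ as a root of $h$. Hence $h\circ\tilde h$ has no nonzero multiple root if $q=1$. If $q\geq2$, it has exactly $\tilde r-\tilde q$ of them, each of multiplicity $q$.

Suppose that $h\circ\tilde h=\tilde h\circ h$. If this polynomial has a nonzero multiple root, then $q=\tilde q$ and $\tilde r-\tilde q=r-q$, so $g=\tilde g$. If it has none, then $(q-1)(\tilde r-\tilde q)=(\tilde q-1)(r-q)=0$. In that case $q=1$ forces $\tilde q=1$, while $q>1$ forces $\tilde q=\tilde r>1$ and then $q=r$.
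\end{proof}

\section{Main results}
\label{sec:main}

\subsection{Characterization}

\begin{theorem}
\label{thm:main}
Let $l\geq2$, and let $\Q$ be a nonempty set of quota rules.
\begin{enumerate}
\item Suppose that $\Q$ contains a rule that is not a simple majority rule. An $l$-class SRS satisfies the standing axioms and $\Q$-DEL if and only if it is a Shapley solution.
\item Suppose that $\Q$ consists of two or more simple majority rules. An $l$-class SRS satisfies the standing axioms and $\Q$-DEL if and only if it is a Shapley solution or a Banzhaf solution.
\item Suppose that $\Q$ consists of one simple majority rule. There is an infinite-dimensional convex set of probability measures $\mu$ such that the tuples $\mu_k=(k-1)\mu$ define pairwise distinct $l$-class SRSs satisfying the standing axioms and $\Q$-DEL.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:translate}, we must find the common eigenmeasures of the operators $\T_{h_g}$. The eigenvalues are unknown, and the measures may be singular. We remove the eigenvalues by passing to a commutator, and then conjugate the commutator to obtain maps close to the identity. This way of producing maps near the identity is known from the study of groups of analytic germs \citep{Nakai94}. Measures fixed by operators of the form \eqref{eq:T} are called automorphic or conformal in dynamics \citep{DY99}. We use no results from these two papers.

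Formula \eqref{eq:T}, with $f$ of compact support in $(0,1)$, defines $\T_h\mu$ for every increasing $C^1$ diffeomorphism $h$ of $(0,1)$ and every locally finite measure $\mu$ on $(0,1)$. The chain rule gives $\T_{h\circ\tilde h}=\T_h\T_{\tilde h}$.

\begin{lemma}
\label{lem:small}
Let $\mu$ be a locally finite measure on $(0,1)$, and let $J\subseteq(0,1)$ be an open interval. Let $\kappa_1,\kappa_2,\dots$ be increasing $C^2$ diffeomorphisms of $(0,1)$ with $\T_{\kappa_n}\mu=\mu$. Suppose that, on each compact subset of $J$, the maps $\kappa_n$ converge to the identity in the $C^2$ norm and have no fixed point for large $n$. Then $\mu$ is a constant multiple of $\lambda$ on $J$.
\end{lemma}

\begin{proof}
Let $\phi$ be smooth with compact support in $J$. Choose compact intervals $K,K'\subset J$ such that $\operatorname{supp}\phi\subset\operatorname{int}K$ and $K\subset\operatorname{int}K'$. Put $d_n(p)=\kappa_n(p)-p$. For large $n$, the function $d_n$ has no zero on $K'$, and $\operatorname{supp}\phi\subseteq\kappa_n(K)\subseteq K'$. Let $f_n=\phi/d_n$ on $K'$ and $f_n=0$ elsewhere. The function
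\[
\Phi_n=(f_n\circ\kappa_n)\,\kappa_n'-f_n
\]
vanishes outside $K$, and $\int\Phi_n\,d\mu=0$ because $\T_{\kappa_n}\mu=\mu$.

Let $p\in K$. The mean value theorem gives $\xi$ between $p$ and $\kappa_n(p)$ with
\[
d_n(\kappa_n(p))=\kappa_n(\kappa_n(p))-\kappa_n(p)=\kappa_n'(\xi)\,d_n(p).
\]
Therefore
\[
\Phi_n(p)=\frac{\phi(\kappa_n(p))-\phi(p)}{d_n(p)}+\phi(\kappa_n(p))\,\frac{\kappa_n'(p)-\kappa_n'(\xi)}{\kappa_n'(\xi)\,d_n(p)}.
\]
The first term tends to $\phi'(p)$ uniformly on $K$. Since $|p-\xi|\leq|d_n(p)|$, the absolute value of the second is at most $\sup|\phi|\cdot\sup_{K'}|\kappa_n''|/\inf_{K'}\kappa_n'$, which tends to $0$. Hence $\int\phi'\,d\mu=0$. The distributional derivative of $\mu$ thus vanishes on $J$, which proves the lemma.
\end{proof}

The next proof uses B\"ottcher's theorem \citep[Theorem~9.1]{Milnor06}. If $h(z)=az^q+O(z^{q+1})$ is holomorphic near $0$, with $a>0$ and $q\geq2$, then there is a unique holomorphic germ $\beta$ with $\beta(0)=0$, $\beta'(0)>0$, and $\beta(h(z))=\beta(z)^q$. By uniqueness, $\beta$ has real coefficients when $h$ does.

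\begin{lemma}
\label{lem:rigid}
Let $h=h_g$ and $\tilde h=h_{\tilde g}$ be committee polynomials that do not commute. Let $\mu$ be a finite measure on $(0,1)$ with $\T_h\mu=c\mu$ and $\T_{\tilde h}\mu=\tilde c\mu$, where $c,\tilde c>0$. Then $\mu$ is a constant multiple of $\lambda$ on each connected component $J$ of $\{p\in(0,1):h(p)\neq p\}$.
\end{lemma}

\begin{proof}
The reflection $p\mapsto1-p$ replaces both rules by their duals and preserves the hypotheses. By Lemma~\ref{lem:poly}, we may therefore assume that $g=(r,q)$ has $q\geq2$, that $J=(0,b)$ with $b\leq1$, and that $h(p)<p$ on $J$. Then $h(J)=J$, and the iterates $h^n$ tend to $0$ uniformly on compact subsets of $J$. Let
\[
\kappa=h^{-1}\circ\tilde h^{-1}\circ h\circ\tilde h,\qquad\kappa_n=h^{-n}\circ\kappa\circ h^n.
\]
The eigenvalues cancel, so $\T_{\kappa_n}\mu=\mu$. We check the other hypotheses of Lemma~\ref{lem:small} in three steps.

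Step~1. We linearize $h$ on $J$. Let $\beta$ be its B\"ottcher germ, and put $\tau=-\log\beta$ on a small interval $(0,\epsilon)$. There $\tau>0$, $\tau'<0$, and $\tau\circ h=q\tau$. Extend $\tau$ to $J$ by $\tau(p)=q^{-n}\tau(h^n(p))$ for large $n$. The extension is well defined and analytic, and it has the same three properties. Its image is an interval of positive numbers invariant under multiplication by $q$ and $1/q$. Hence $\tau$ is a diffeomorphism from $J$ onto $(0,\infty)$.

Step~2. We expand $\kappa$ at $0$. Say that a function defined for small $p>0$ has \textit{order} $\alpha$ if it has the form $ap^\alpha\Psi(p^{1/s})$, where $a>0$, $\alpha$ is a positive rational, $s$ is a positive integer, and $\Psi$ is real-analytic near $0$ with $\Psi(0)=1$. Substitution shows that this class is closed under composition and that orders multiply. It is also closed under inversion. Indeed, with $z=p^{1/s}$, the equation $y=ap^\alpha\Psi(p^{1/s})$ reads
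\[
(y/a)^{1/(\alpha s)}=z\,\Psi(z)^{1/(\alpha s)},
\]
and the right-hand side has an analytic inverse at $z=0$.

The maps $h$, $\tilde h$, and $\beta$ belong to this class. Hence $\beta\circ\kappa\circ\beta^{-1}$ has order $1$, say $\beta\circ\kappa\circ\beta^{-1}(p)=ap\Psi(p^{1/s})$. With $F=-\log(a\Psi)$, which is analytic near $0$, we obtain
\[
\tau\circ\kappa\circ\tau^{-1}(t)=t+F(e^{-t/s})\qquad\text{for all large }t.
\]
The map $\kappa$ is analytic on $(0,1)$ and is not the identity, since $h$ and $\tilde h$ do not commute. So $F$ is not identically zero, and it has no zero in some interval $(0,\eta)$.

Step~3. We conjugate. For $t$ in a compact subset of $(0,\infty)$ and $n$ large,
\[
\tau\circ\kappa_n\circ\tau^{-1}(t)-t=q^{-n}F(w),\qquad\text{where }w=e^{-q^nt/s}.
\]
This is nonzero once $w<\eta$. Its first two derivatives in $t$ are
\[
-\frac{w}{s}F'(w)\qquad\text{and}\qquad\frac{q^n}{s^2}\bigl(wF'(w)+w^2F''(w)\bigr).
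\]
Since $q^nw\to0$ uniformly on the compact set, all three expressions tend uniformly to $0$. Returning through the fixed diffeomorphism $\tau$, we see that on compact subsets of $J$ the maps $\kappa_n$ tend to the identity in $C^2$ and eventually have no fixed point. Lemma~\ref{lem:small} completes the proof.
\end{proof}

\begin{proposition}
\label{prop:rigid}
Let $\Q$ be a set of quota rules whose polynomials do not all commute. Let $\mu$ be a finite measure on $[0,1]$ with $\mu((0,1))>0$. Suppose that for each $g\in\Q$ there is $c_g>0$ with $\T_{h_g}\mu=c_g\mu$.
\begin{enumerate}
\item If the $h_g$ have no common fixed point in $(0,1)$, then $\mu=a\lambda$ for some $a>0$.
\item If they have a common fixed point $b\in(0,1)$, then either
\begin{enumerate}
\item $\mu=a\lambda|_{(0,b)}+a'\lambda|_{(b,1)}$ with $a,a'\geq0$, and $c_g=1$ for all $g\in\Q$; or
\item $\mu=a\delta_b$ with $a>0$, and $c_g=h_g'(b)>1$ for all $g\in\Q$.
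\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
The restriction $\mu^\circ$ of $\mu$ to $(0,1)$ satisfies the same equations. Commutation is an equivalence relation, so each $h_g$ fails to commute with some $h_{\tilde g}$, $\tilde g\in\Q$. By Lemma~\ref{lem:rigid}, $\mu^\circ$ has a constant density near every point that is not a common fixed point.

In case~1, connectedness gives $\mu^\circ=a\lambda$ with $a>0$, and hence $c_g=1$. In case~2, the point $b$ is unique by Lemma~\ref{lem:poly}, so
\[
\mu^\circ=a\lambda|_{(0,b)}+a'\lambda|_{(b,1)}+a''\delta_b.
\]
The operator $\T_{h_g}$ fixes the first two terms and multiplies the third by $h_g'(b)>1$. Thus either $a''=0$ and all $c_g=1$, or $a=a'=0$ and all $c_g=h_g'(b)$.

It remains to exclude atoms at the endpoints. An atom at $z\in\{0,1\}$ would force $c_g=h_g'(z)$. For $g=(r,q)$, formula \eqref{eq:h} gives $h_g'(z)\in\{0,r\}$, which excludes an atom in case~1. In case~2 we have $1<q<r$, so $h_g'(z)=0\neq c_g$.
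\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The measures $\lambda$ and $\delta_{1/2}$ are symmetric. We have $\T_{h_g}\lambda=\lambda$ for every $g$, and $\T_{h_g}\delta_{1/2}=h_g'(1/2)\delta_{1/2}$ when $g=g^*$. Propositions~\ref{prop:rep} and~\ref{prop:translate} give the ``if'' parts of 1 and~2.

For the ``only if'' parts, let $R$ satisfy the standing axioms and $\Q$-DEL. By the same propositions, $R=R^{\bmu}$, where $\bmu$ is admissible, each $\mu_k$ is symmetric, and $\T_{h_g}\mu_k=c_g\mu_k$ with $c_g$ independent of $k$. Reflecting these equations shows that they also hold for the dual rules. We may therefore assume that $\Q$ is closed under duality.

Suppose that $h_g$ and $h_{g^*}$ have a common fixed point $b\in(0,1)$. Then $h_g$ also fixes $1-b$, so $b=1/2$ by uniqueness. Since $h_{(r,q)}(1/2)$ is strictly decreasing in $q$, it follows that $g=g^*$.

Proof of 1. Take $g\in\Q$ with $g\neq g^*$. These are distinct rules of the same size, so their polynomials do not commute by Lemma~\ref{lem:poly}. We have just seen that they have no common interior fixed point. Proposition~\ref{prop:rigid} gives $\mu_k=u_k\lambda$ for all $k\geq2$, and admissibility gives $0<u_2<\dots<u_l$.

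Proof of 2. Simple majority rules have $1<q<r$, so the polynomials of two distinct ones do not commute. Their common fixed point is $1/2$. The eigenvalues do not depend on $k$, so the measures $\mu_2,\dots,\mu_l$ all fall under case~2(a) of Proposition~\ref{prop:rigid} or all fall under case~2(b). In the first case, symmetry gives $\mu_k=u_k\lambda$. In the second, $\mu_k=u_k\delta_{1/2}$. Again the scores are strictly increasing by admissibility.

Proof of 3. Let $\Q=\{g\}$, $h=h_g$, and $A=[h(1/4),1/4)$. By Lemma~\ref{lem:poly}, the intervals $h^n(A)$, $n\in\mathbb{Z}$, partition $(0,1/2)$. Take any bounded positive Borel function $\rho$ on $A$. Extend it to $(0,1/2)$ by $\rho\circ h=\rho$, and then to $(1/2,1)$ by $\rho(1-p)=\rho(p)$. Since $h$ commutes with the reflection, $\rho\circ h=\rho$ on both halves. A change of variables gives $\T_h(\rho\lambda)=\rho\lambda$. The probability measures of the form $\rho\lambda$ make up an infinite-dimensional convex set. By Propositions~\ref{prop:rep} and~\ref{prop:translate}, they define pairwise distinct SRSs that satisfy all the axioms.
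\end{proof}

We now determine the class scores and link the different values of $l$. Call $\rk=(\mset{S_l},\dots,\mset{S_1})$ \textit{uniform} if $|S_l|=\dots=|S_1|$. Let $i_{\rk}(x)$ be the number of pairs $k<k'$ with $x\in S_k$ and $x\notin S_{k'}$. This inversion number is the distance of $x$ from unanimous support used by \citet{SMR26}.

\begin{definition}
An SRS $R$ satisfies \textit{uniform closeness to unanimity} (UCU) if $xR_{\rk}y\Leftrightarrow i_{\rk}(x)\leq i_{\rk}(y)$ whenever $\rk$ is uniform and $x$ and $y$ belong to equally many of its coalitions. It satisfies \textit{independence of an empty top class} (ETC) if $(m_l,\dots,m_1)$ and $(\mset{\emptyset},m_l,\dots,m_1)$ always receive the same social ranking.
\end{definition}

UCU is their axiom of closeness to unanimity, restricted to coalitions of equal size. ETC says that a grade that nobody attains is irrelevant when placed on top.

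\begin{corollary}
\label{cor:borda}
An SRS satisfies UCU and ETC and, for every $l\geq2$, the standing axioms, $(3,2)$-DEL, and $(5,3)$-DEL if and only if it is $R^{B1}$ or $R^{SB}$. If the two delegation axioms are replaced by $(2,2)$-DEL, the only solution is $R^{SB}$.
\end{corollary}

\begin{proof}
Both rules satisfy ETC. Suppose that $x$ occurs in positions $k_1<\dots<k_t$ of a uniform ranking. Then $i_{\rk}(x)=\sum_{s=1}^t[(l-k_s)-(t-s)]$. For individuals with the same $t$, inversion numbers are therefore ordered oppositely to the sums of positions. On uniform rankings, both rules order such individuals by these sums. So both satisfy UCU, and the other axioms follow from Theorem~\ref{thm:main}.

Conversely, fix $l\geq5$. By Theorem~\ref{thm:main}, the $l$-class part of $R$ is a Shapley or Banzhaf solution with some scores $u$. Put $d_k=u_{k+1}-u_k$. On $X=\{x,y,z\}$, place $\{x\}$ in classes $k$ and $k+3$, place $\{y\}$ in classes $k+1$ and $k+2$, and place $\{z\}$ in all other classes. UCU requires a tie between $x$ and $y$, so $d_k=d_{k+2}$ for $k\leq l-3$. Placing $\{x\}$ in classes $1,5$ and $\{y\}$ in classes $2,4$ gives $d_1=d_4$. Hence all $d_k$ are equal, and $R$ agrees with $R^{B1}$ or $R^{SB}$ on rankings with $l$ classes. By ETC, it agrees with the same rule on rankings with fewer classes. One of the two rules occurs for infinitely many $l$, so $R$ equals that rule. Under $(2,2)$-DEL, only $R^{SB}$ can occur.
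\end{proof}

The two rules can disagree strictly. Take four individuals and two classes, and let the top class consist of two copies of $\{x\}$ and three copies of $\{y,z\}$. Then $R^{B1}$ prefers $y$ to $x$ by $3$ to $2$, while $R^{SB}$ prefers $x$ to $y$ by $2$ to $3/2$.

\subsection{Simple games}

A \textit{simple game} is a monotone $v:2^X\to\{0,1\}$ with $v(\emptyset)=0$ and $v(X)=1$. It is a two-class ranking in which every coalition appears exactly once, and $v\circ\pi_g$ is the corresponding two-tier voting game. We say that $\psi^\mu$ is \textit{$\Q$-invariant on simple games} if
\[
\psi^\mu_x(v)\geq\psi^\mu_y(v)\iff\psi^\mu_{(x,1)}(v\circ\pi_g)\geq\psi^\mu_{(y,1)}(v\circ\pi_g)
\]
for all $g\in\Q$, all simple games $v$, and all distinct players $x,y$. We write $\mu\approx\nu$ if $\psi^\mu$ and $\psi^\nu$ rank the players identically in every simple game. On this domain, $\psi^\lambda$ is the Shapley--Shubik index and $\psi^{\delta_{1/2}}$ is the Banzhaf index.

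\begin{theorem}
\label{thm:simple}
Let $\psi^\mu$ be a self-dual semivalue with positive weights, that is, let $\mu$ be a symmetric probability measure with $\mu((0,1))>0$.
\begin{enumerate}
\item If $\Q$ contains a rule that is not a simple majority rule, then $\psi^\mu$ is $\Q$-invariant on simple games if and only if $\mu\approx\lambda$.
\item If $\Q$ consists of two or more simple majority rules, then $\psi^\mu$ is $\Q$-invariant on simple games if and only if $\mu\approx\lambda$ or $\mu\approx\delta_{1/2}$.
\end{enumerate}
\end{theorem}

The uniqueness argument of Proposition~\ref{prop:rep} is not available here, because each population has only finitely many simple games. The following lemma replaces it.

\begin{lemma}
\label{lem:simple}
If $\mu$ and $\nu$ are nonzero finite measures on $(0,1)$ and $\mu\approx\nu$, then $\mu=c\nu$ for some $c>0$.
\end{lemma}

\begin{proof}
For $1\leq j\leq N-1$, let
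\[
\bar p_\mu(N,j)=\frac{\int p\,e_{N,j}(p)\,d\mu(p)}{\int e_{N,j}(p)\,d\mu(p)}\in(0,1),
\]
and define $\bar p_\nu(N,j)$ likewise.

Step~1. We show that $|\bar p_\mu(N,j)-\bar p_\nu(N,j)|\leq1/M$, where $M=\binom Nj$. Take players $x,y,z$ and a set $W$ of $N$ further players. For $s\in\{0,\dots,M\}$, choose a family $\mathcal{F}$ of $s$ subsets of $W$ of size $j$. Define $v$ as follows. Coalitions containing both $x$ and $y$ win, and those containing neither lose. For $S\subseteq W\cup\{z\}$,
\begin{itemize}
\item $S\cup\{x\}$ wins if and only if $|S\cap W|>j$, or $|S\cap W|=j$ and $z\in S$;
\item $S\cup\{y\}$ wins if and only if $|S\cap W|>j$ or $S\cap W\in\mathcal{F}$.
\end{itemize}
This is a simple game, and $D_{xy}v(p)=e_{N,j}(p)(Mp-s)$. Hence $M\bar p_\mu(N,j)-s$ and $M\bar p_\nu(N,j)-s$ have the same sign for every $s$, which proves the claim.

Step~2. Fix $\alpha\in(0,1/4)$, and consider $\alpha N\leq j\leq(1-\alpha)N$. We show that both means stay away from $0$ and $1$. Choose $\epsilon\in(0,1/2)$ such that both measures give positive mass to $[\epsilon,1-\epsilon]$, and choose $\eta>0$ with $\eta^\alpha<\epsilon$. We have $e_{N,j}\geq\epsilon^N$ on $[\epsilon,1-\epsilon]$ and $e_{N,j}\leq\eta^{\alpha N}$ outside $[\eta,1-\eta]$. For large $N$, at least half the mass of each of $e_{N,j}\mu$ and $e_{N,j}\nu$ therefore lies in $[\eta,1-\eta]$. So both means lie in $[\eta/2,1-\eta/2]$.

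Step~3. Let $\gamma_{N,j}=\int e_{N+1,j}\,d\mu\big/\int e_{N+1,j}\,d\nu$. Then
\[
\log\frac{\gamma_{N,j+1}}{\gamma_{N,j}}=\log\frac{\bar p_\mu(N,j)}{1-\bar p_\mu(N,j)}-\log\frac{\bar p_\nu(N,j)}{1-\bar p_\nu(N,j)}.
\]
In the range of Step~2 we have $\binom Nj\geq2^{\alpha N}$, so Steps~1 and~2 show that this is $O(2^{-\alpha N})$ uniformly in $j$. Put $c_N=\gamma_{N,\lfloor N/2\rfloor}$. Summing at most $N$ terms gives $\gamma_{N,j}=(1+o(1))c_N$ uniformly in that range.

Let $\phi\geq0$ be continuous with compact support in $(0,1)$. Its Bernstein polynomials
\[
B_N=\sum_{j=0}^{N+1}\phi\Bigl(\frac{j}{N+1}\Bigr)\binom{N+1}{j}e_{N+1,j}
\]
converge uniformly to $\phi$. Taking $\alpha$ small enough for the support of $\phi$, we get $\int B_N\,d\mu=(1+o(1))c_N\int B_N\,d\nu$. One choice of $\phi$ with $\int\phi\,d\nu>0$ shows that $c_N$ has a finite limit $c$. Then $\int\phi\,d\mu=c\int\phi\,d\nu$ for every such $\phi$. Thus $\mu=c\nu$, and $c>0$ because $\mu\neq0$.
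\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Invariance on simple games depends only on the $\approx$-class of $\mu$. So the ``if'' parts follow from \eqref{eq:chain}.

For the converse, let $\mu^\circ$ be the restriction of $\mu$ to $(0,1)$. We first show that $\mu\approx\mu^\circ$. Let $v$ be simple and $D=D_{xy}v$. If $D(0)=D(1)=0$, then $\int D\,d\mu=\int D\,d\mu^\circ$. Otherwise, after exchanging $x$ and $y$ if necessary, $D(0)=1$ or $D(1)=1$. In the first case $\{x\}$ wins, and in the second $X\setminus\{x\}$ loses. By monotonicity, all differences in \eqref{eq:D} are then nonnegative, and at least one is positive. Hence both integrals are positive.

So $\psi^{\mu^\circ}$ is $\Q$-invariant on simple games. By \eqref{eq:chain}, $\T_{h_g}\mu^\circ\approx\mu^\circ$ for every $g\in\Q$. Lemma~\ref{lem:simple} gives $\T_{h_g}\mu^\circ=c_g\mu^\circ$ with $c_g>0$. By Propositions~\ref{prop:rep} and~\ref{prop:translate}, the two-class SRS with $\mu_2=\mu^\circ$ satisfies the standing axioms and $\Q$-DEL. Theorem~\ref{thm:main} completes the proof.
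\end{proof}

\subsection{Independence of the axioms}

\begin{proposition}
For every $l\geq2$, the seven standing axioms, $(3,2)$-DEL, and $(5,3)$-DEL are logically independent.
\end{proposition}

\begin{proof}
Parts~2 and~3 of Theorem~\ref{thm:main} show that neither delegation axiom follows from the other eight axioms. For the standing axioms, let $v=\sum_k(k-1)m_k$ and $D=D_{xy}v$. In each item below, $x$ is compared with $y$ by the sign of the stated quantity, and the resulting SRS violates only the named axiom.
\begin{itemize}
\item NT: $\theta_x\psi^\lambda_x(v)-\theta_y\psi^\lambda_y(v)$, where $\theta_x$ is the first integer in the name of $x$.
\item ECON: $\max_{0\leq a\leq b\leq1}\int_a^bD+\min_{0\leq a\leq b\leq1}\int_a^bD$.
\item IPP: $\sum_kk\int_0^1D_{xy}m_k$.
\item MON: $0$.
\item OM: $\int_0^1D$ if this is nonzero, and $D(1/2)$ otherwise.
\item INI: $\int_0^1D+(2/3)^s(8/15)^tD(1/2)$, where $3^s$ and $5^t$ are the largest powers of $3$ and $5$ dividing $|X|$.
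\item CR: $\int_0^{1/2}D$.
\end{itemize}

For the first item, use $\theta_{(x,i)}=\theta_x$ and $\psi^\lambda_{(x,i)}(v\circ\pi_g)=\psi^\lambda_x(v)/r$. Complementation negates $\psi^\lambda$, a null individual leaves it unchanged, and the move in MON raises $\psi^\lambda_x$ and lowers $\psi^\lambda_y$.

For the other items, note that exchanging $x$ and $y$ negates $D$, a null individual leaves $D$ unchanged, complementation gives $-D(1-p)$, and the move in MON adds some $e_{N,j}$. Delegation acts by \eqref{eq:chain}, with $h_{(3,2)}'(1/2)=3/2$ and $h_{(5,3)}'(1/2)=15/8$. The retained axioms follow directly, except for OM and MON in the second item. There OM holds because the quantity is continuous and positively homogeneous in $D$. For MON, adding $e_{N,j}$ lowers neither extremum. It strictly raises the minimum if that is negative, and otherwise $D\geq0$ and it strictly raises the maximum.

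The violations of NT, IPP, and MON are immediate. Every polynomial with integer coefficients occurs as $D$ for a ranking whose classes other than $m_2$ are $\mset{\emptyset}$. The choice $D=2p-1$ shows that the last item violates CR. All Shapley solutions give a tie at $D=3(2p-1)^2-1$, and all Banzhaf solutions give a tie at $D=(2p-1)^2$. The items for ECON, OM, and INI give a tie at neither. By Theorem~\ref{thm:main}, each violates its named axiom.
\end{proof}

\section{Discussion}
\label{sec:discussion}

A semivalue can be read as a belief $\mu$ about a common probability of participation, as in \citet{Straffin77}. Delegation changes this probability from $p$ to $h_g(p)$ and weights it by the chance that a member is pivotal in the committee. The Banzhaf belief survives because $1/2$ is fixed by every simple majority rule. The Shapley belief survives because the weight is proportional to the Jacobian of the change of variables. The two mechanisms have different eigenvalues, which is why no proper mixture of the two values satisfies delegation invariance.

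The role of CR can be described precisely. If it is dropped and the polynomials of $\Q$ do not all commute, Propositions~\ref{prop:rep}--\ref{prop:rigid} still list all solutions. For example, the other six standing axioms, together with $(2,2)$-DEL and $(2,1)$-DEL, characterize the Shapley solutions. These two conditions split each individual into two complements and into two substitutes, respectively. Without CR, splitting into complements is not enough, even if all sizes are allowed. Indeed, for $\alpha\geq0$, the measure $(\log(1/p))^\alpha\,dp$ is an eigenmeasure for every $h_{(r,r)}(p)=p^r$, with eigenvalue $r^{-\alpha}$.

The scope of the results has three limits. First, they use populations of unbounded size. Second, Theorem~\ref{thm:main} uses multisets of coalitions, as does the characterization of \citet{SMR26}. Third, Theorem~\ref{thm:simple} dispenses with multisets but assumes that the ranking comes from a semivalue. We have not derived that assumption from ordinal axioms on simple games alone.

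\section{Conclusion}
\label{sec:conclusion}

Under the standing axioms, requiring that citizens be ranked as their delegates, for two sizes of simple majority committee, selects the Shapley and Banzhaf solutions and nothing else. Any quota rule other than a simple majority separates the two in favor of Shapley. This gives the Shapley ranking an ordinal foundation that does not mention efficiency. With UCU and ETC, it also shows that $R^{B1}$ has exactly one companion that respects majority delegation, namely $R^{SB}$. A natural next problem is to obtain the same pair from axioms stated only on weak orders over all coalitions.

\end{document}
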